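\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[boxruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\cost}{\operatorname{cost}}

\title{\bf Coresets for Fair Clustering from Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Jiang and Vishnoi \cite{HJV} proved that fair $k$-median and fair
$k$-means in $\R^d$ have $\eps$-coresets of size $O(\Gamma k^2\eps^{-d})$ and
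$O(\Gamma k^3\eps^{-d-1})$, where $\Gamma$ counts the patterns of group
membership in the data. Their proof analyzes the shape of optimal fair
clusterings on a line, separately for each objective. We give a short proof of
both theorems that needs no information about optimal clusterings. After linear
programming duality, it rests on two elementary facts: linear interpolation at
quantiles nearly preserves the sum of a convex Lipschitz function, and a
minimum of $k$ convex or concave functions is a difference of two convex
functions. One construction serves both objectives. It meets the original time
bounds, returns a subset of the input, and lowers the $k$-means size to
$O(\Gamma k^2\eps^{-d-1})$.
\end{abstract}

\section{Introduction}

When the points to be clustered describe people, one may want each protected
group to be properly represented in each cluster. Chierichetti et al.\
\cite{CKLV} formalized this for two groups, and Bera et al.\ \cite{BCFN}
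allowed many overlapping groups. Such constraints make clustering expensive, so
it is useful to replace the data by a \emph{coreset}: a small weighted set that
has nearly the same cost for all centers and all constraints \cite{SSS}.

Huang, Jiang and Vishnoi \cite{HJV} gave the first fair coresets whose size
does not depend on the number $n$ of points. Following Har-Peled and Kushal
\cite{HK}, they project the data onto lines and cut each line into batches. The
obstacle is that a fair cluster need not be an interval of the line. For
$k$-median they show that $2k-1$ intervals suffice, by a case analysis of the
difference of two distance functions, an exchange argument and an induction.
For $k$-means they use a second construction, a second exchange argument and a
second error estimate. Both parts also rely on the analysis in \cite{HK}.

\paragraph{Our contributions.}
We reprove the two main theorems of \cite{HJV}; Table~\ref{tab} compares the
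bounds.
\begin{itemize}
\item For fair $k$-median (Theorem~\ref{thm:median}), the structural analysis
and the estimates imported from \cite{HK} are replaced by duality and two
lemmas of a few lines each (Lemmas~\ref{lem:convex} and~\ref{lem:min}).
\item For fair $k$-means (Theorem~\ref{thm:means}), the same algorithm and the
same lemmas apply. The only extra work is to write down one function and check
one inequality. The size improves by a factor of $k$.
\end{itemize}
We use textbook linear programming \cite{Sch} and no earlier result on
coresets. The algorithm is deterministic, apart from one call to a
constant-factor approximation algorithm for unconstrained clustering, which
\cite{HJV} also needs.

\begin{table}[ht]
\centering\small
\caption{Coreset bounds. $T_z(n)$ is the time taken by the approximation
algorithm. As in \cite{HJV}, hidden constants may depend on $d$.}
\label{tab}
\begin{tabular}{llll}
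\toprule
 & & size & construction time\\
\midrule
$k$-median & \cite[Theorem 4.1]{HJV} & $O(\Gamma k^2\eps^{-d})$
  & $O(k\eps^{-d+1}n+T_1(n))$\\
 & here & $O(\Gamma k^2\eps^{-d})$ & $O((k+\eps^{-d+1})n+T_1(n))$\\
\midrule
$k$-means & \cite[Theorem 5.1]{HJV} & $O(\Gamma k^3\eps^{-d-1})$
  & $O(k^2\eps^{-d+1}n+T_2(n))$\\
 & here & $O(\Gamma k^2\eps^{-d-1})$ & $O((k+\eps^{-d+1})n+T_2(n))$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Other related works}

Later work removed the exponential dependence on $d$ by random sampling
\cite{CL,BFS,BCJ,HLLW}. Prabhu, Schwiegelshohn, Shyam and Waingarten
\cite{PSSW} simplified the analysis of sampling by passing to the dual of the
assignment program. Prabhu, Schwiegelshohn and Shyam \cite{PSS} then found the
optimal dimension-free sizes for capacitated clustering, up to logarithmic
factors. These bounds are much better than those of Table~\ref{tab} when $d$ is
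large. They grow at least like $\eps^{-2}$, however, so they do not give the
$k$-median theorem for $d=1$. After the duality step, the proofs in
\cite{PSSW,PSS} still need concentration bounds and a discretization of all
center sets and dual vectors. Ours needs neither.

Several of our ingredients come from elsewhere. Rays around an approximate
solution, cut into batches of small cost, are from \cite{HK}. Treating each
membership pattern separately is from \cite{SSS,HJV}. The duality step is that
of \cite[Lemma 4.3]{PSSW}. Sharing the weight of a point between two others, so
as to preserve its cost in the approximate solution, is the two-point coreset
of Braverman et al.\ \cite{BCJ}; on the real line it is also known as dual
quantization \cite{PW}. Writing a minimum as a difference of convex functions
is classical \cite{Har}, and is used in optimization methods for clustering
\cite{NRG}. The smoothing in Section~\ref{sec:means} plays the role of the
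truncation of far centers in \cite{PSSW}. What we believe to be new is the use
of the difference-of-convex identity to bound the error of a coreset, and the
way $k$-means is brought under the same bound.

\section{Problem definition}

Let $X\subseteq\R^d$ consist of $n$ points, and let
$P_1,\dots,P_l\subseteq X$ be groups, which may overlap. Two points are in the
same \emph{class} if they lie in the same groups. The classes
$X^{(1)},\dots,X^{(\Gamma)}$ are given with the input, and $\gamma(x)$ is the
index of the class of $x$. Let $0<\eps<1$, and let $z=1$ for $k$-median and
$z=2$ for $k$-means. We write $\OPT$ for the optimal unconstrained cost of $X$
with $k$ centers in $\R^d$.

Let $Z\subseteq X$ have positive weights $w$; the set $X$ itself has unit
weights. An \emph{assignment} of $Z$ is a map
$\sigma:Z\times[k]\to\R_{\ge0}$ with $\sum_i\sigma(x,i)=w(x)$. Its cost for
centers $C=(c_1,\dots,c_k)$ is $\sum_{x,i}\sigma(x,i)\|x-c_i\|^z$. Its
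\emph{load matrix} $H$ has entries
$H_{i\gamma}=\sum_{x\in Z\cap X^{(\gamma)}}\sigma(x,i)$. It satisfies an
\emph{assignment constraint} $F\in\Z_{\ge0}^{k\times l}$ if cluster $i$
receives weight $F_{ij}$ from group $P_j$, that is,
\begin{equation}\label{eq:F}
\sum_{\gamma:\,X^{(\gamma)}\subseteq P_j}H_{i\gamma}=F_{ij}
\qquad(i\in[k],\ j\in[l]).
\end{equation}
Let $\K_z(Z,F,C)$ be the least cost of an assignment that satisfies $F$, or
$\infty$ if there is none.

\begin{definition}[\bf Fair coreset \cite{SSS,HJV}]
A weighted set $S$ is an \emph{$\eps$-coreset} if
$\K_z(S,F,C)\in(1\pm\eps)\,\K_z(X,F,C)$ for all $F$ and all
$C\in(\R^d)^k$.
\end{definition}

Let $\cost_z(Z,H,C)$ be the least cost of an assignment with load matrix $H$.
Call $H\in\R_{\ge0}^{k\times\Gamma}$ \emph{admissible} if
$\sum_iH_{i\gamma}=|X^{(\gamma)}|$ for all $\gamma$.

\begin{proposition}[\bf Load matrices suffice]\label{prop:load}
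Suppose that $S$ gives each class $X^{(\gamma)}$ total weight
$|X^{(\gamma)}|$, and that
\begin{equation}\label{eq:goal}
\cost_z(S,H,C)\in(1\pm\eps)\cost_z(X,H,C)
\qquad\text{for all $C$ and all admissible $H$.}
\end{equation}
Then $S$ is an $\eps$-coreset.
\end{proposition}

\begin{proof}
For both $Z=X$ and $Z=S$, the value $\K_z(Z,F,C)$ is the minimum of
$\cost_z(Z,H,C)$ over the admissible $H$ that satisfy \eqref{eq:F}.
\end{proof}

We prove \eqref{eq:goal}. It covers in the same way every other condition on
the loads, such as the proportional fairness of \cite{BCFN}.

\begin{remark}[\bf Integrality]
In \cite{HJV} the points of $X$ may not be split. For integer $H$ this leaves
$\cost_z(X,H,C)$ unchanged, because transportation polytopes with integer data
have integer vertices. If the groups are disjoint, the two definitions
therefore agree: $F$ fixes the loads of each group, and points in no group go
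to their nearest centers. If the groups overlap, forbidding splits amounts to
minimizing over integer $H$ only. Then \eqref{eq:goal} gives the guarantee for
this version too, with $S$ also evaluated over integer $H$.

The same convention must be used on both sides, since otherwise there may be no
coreset of any size. Take three points, let the groups be the three pairs, and
let $k=2$. No partition satisfies the all-ones matrix $F$. But a coreset must
give each group weight $2$, so splitting each of its points evenly satisfies
$F$.
\end{remark}

\section{Technical overview}

We cut each class into narrow cones around the centers of an approximate
solution, and let $r(x)$ be the cost of $x$ in that solution. In each cone we
keep about $m$ points, at quantiles of the total of $r$. Every other point
shares its weight between the two kept points that enclose it. When a function
of $r$ is summed over the cone, this amounts to replacing the function by its
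linear interpolant. For a convex Lipschitz function the errors telescope, and
their total is $O(1/m)$ times the cost of the cone.

Within a cone, the cost of sending $x$ to a given center is close to a convex
or concave Lipschitz function of $r(x)$. By duality, the constraints only add
constants to these $k$ functions, after which each point pays their minimum.
That minimum is a difference of two convex functions whose Lipschitz constants
are $k$ times larger. So the error is $k$ times larger, whatever the optimal
clusters look like.

\section{Coresets for fair $k$-median clustering}\label{sec:median}

\begin{theorem}[\bf Coreset for fair $k$-median]\label{thm:median}
For fair $k$-median, an $\eps$-coreset $S\subseteq X$ of size
$O(\Gamma k^2\eps^{-d})$ can be computed in time
$O((k+\eps^{-d+1})n+T_1(n))$.
\end{theorem}

The construction and the lemmas below hold for both $z=1$ and $z=2$.

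\subsection{The line case}

Here each point is described by a single number $r(x)\ge0$.

\begin{algorithm}[ht]
\caption{Interpolate$(Y,r,m)$}\label{alg}
\KwIn{a nonempty finite set $Y$, values $r(x)\ge0$ with sum $A_Y$, an integer
$m\ge1$.}
\KwOut{a weighted set $S_Y\subseteq Y$ of at most $m+1$ points.}
Order $Y$ by nondecreasing $r$\;
For $j=0,\dots,m$, let the \emph{knot} $p_j$ be the first point at which the
running sum of $r$ (including that point) is at least $jA_Y/m$, and put
$s_j=r(p_j)$\;
Start with zero weights. For each $x\in Y$, write
$r(x)=(1-\lambda)s_{j-1}+\lambda s_j$ for some $j$ and $\lambda\in[0,1]$, then
add $1-\lambda$ to $w(p_{j-1})$ and $\lambda$ to $w(p_j)$\;
Return the knots of positive weight\;
\end{algorithm}

\paragraph{Analysis.}
The first and last knots have the least and greatest values of $r$, so Line 3
is well defined. The points strictly between two consecutive knots have total
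value at most $A_Y/m$. In particular,
\begin{equation}\label{eq:knots}
\sum_{x\in Y:\ s_{j-1}<r(x)<s_j}\bigl(r(x)-s_{j-1}\bigr)\le\frac{A_Y}{m}
\qquad\text{for every }j.
\end{equation}
For $f:[0,\infty)\to\R$, define the error
\[
E_Y(f)=\sum_{p\in S_Y}w(p)f(r(p))-\sum_{x\in Y}f(r(x)).
\]
It is linear in $f$, and by Line 3 it vanishes for affine $f$. Thus $S_Y$
preserves the total weight and the total of $r$.

\begin{lemma}[\bf One convex function]\label{lem:convex}
If $g:[0,\infty)\to\R$ is convex and $L$-Lipschitz, then
$0\le E_Y(g)\le 2LA_Y/m$.
\end{lemma}

\begin{proof}
The right derivative $g'$ is nondecreasing and lies in $[-L,L]$. A point whose
value equals that of a knot contributes $0$ to $E_Y(g)$. A point with value
$s\in(s_{j-1},s_j)$ contributes
\[
(1-\lambda)g(s_{j-1})+\lambda g(s_j)-g(s)
=(s-s_{j-1})\left[\frac{g(s_j)-g(s_{j-1})}{s_j-s_{j-1}}
-\frac{g(s)-g(s_{j-1})}{s-s_{j-1}}\right].
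\]
By convexity, the bracket lies between $0$ and $g'(s_j)-g'(s_{j-1})$. So
\eqref{eq:knots} gives
\[
0\le E_Y(g)\le\frac{A_Y}{m}\sum_j\bigl(g'(s_j)-g'(s_{j-1})\bigr)
\le\frac{2LA_Y}{m}.\qedhere
\]
\end{proof}

\begin{lemma}[\bf A minimum of $k$ functions]\label{lem:min}
If $f_1,\dots,f_k:[0,\infty)\to\R$ are $L$-Lipschitz and each is convex or
concave, then $|E_Y(\min_if_i)|\le 2kLA_Y/m$.
\end{lemma}

\begin{proof}
Let $g$ be the sum of those $f_i$ that are convex. Then
\[
\min_if_i=g-h,\qquad\text{where } h=\max_i\,(g-f_i).
\]
Each of $g,\,g-f_1,\dots,g-f_k$ is a sum of at most $k$ convex $L$-Lipschitz
functions. Hence $g$ and $h$ are convex and $kL$-Lipschitz. By
Lemma~\ref{lem:convex}, both $E_Y(g)$ and $E_Y(h)$ lie in $[0,\,2kLA_Y/m]$.
\end{proof}

\subsection{Extending to higher dimension}\label{sec:high}

Let the constant $\rho\ge1$ be the ratio of the approximation algorithm, and
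set
\[
\delta=\frac{\eps}{70\rho},\qquad m=\lceil k\delta^{-z}\rceil .
\]
Let $U$ be a $\delta$-net of the unit sphere of size $O(\delta^{-d+1})$. For
example, normalize the points of a fine enough grid on the boundary of
$[-1,1]^d$.
\begin{enumerate}
\item Compute $\rho$-approximate unconstrained centers for $X$. Let $a(x)$ be
the one nearest to $x$, and put $r(x)=\|x-a(x)\|^z$. Then
$A:=\sum_{x\in X}r(x)\le\rho\,\OPT$.
\item Partition $X$ into \emph{cones} according to the class of $x$, the center
$a=a(x)$, and the vector $u\in U$ nearest to the direction of $x-a$ (any $u$ if
$x=a$). Every point of the cone satisfies
\begin{equation}\label{eq:cone}
\|x-(a+tu)\|\le\delta t,\qquad\text{where } t=\|x-a\|.
\end{equation}
\item Let $S$ be the union of the sets $S_Y=\mathrm{Interpolate}(Y,r,m)$ over
all cones $Y$.
\end{enumerate}
There are at most $\Gamma k|U|$ cones, and each contributes $O(m)$ points.
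Hence
\begin{equation}\label{eq:size}
|S|=O(\Gamma k^2\eps^{-d+1-z}).
\end{equation}
Moreover, $S$ preserves the weight of each class, and
$\sum_{p\in S}w(p)r(p)=A$.

\begin{lemma}[\bf From one center to all fair clusterings]\label{lem:main}
Suppose that for every cone $Y$ and every $c\in\R^d$ there is a convex or
concave $2\delta^{1-z}$-Lipschitz function $f_{Y,c}:[0,\infty)\to\R$ with
\begin{equation}\label{eq:close}
\bigl|f_{Y,c}(r(x))-\|x-c\|^z\bigr|\le7\delta\bigl(\|x-c\|^z+r(x)\bigr)
\qquad\text{for all }x\in Y.
\end{equation}
Then $S$ satisfies \eqref{eq:goal}, and so is an $\eps$-coreset.
\end{lemma}

\begin{proof}
Fix $C$ and an admissible $H$. For $Z\in\{X,S\}$, put $K_Z=\cost_z(Z,H,C)$. Let
$\widetilde K_Z$ be the same minimum with $\|x-c_i\|^z$ replaced by
$\varphi_i(x)=f_{Y,c_i}(r(x))$, where $Y$ is the cone of $x$. By
\eqref{eq:close}, this changes the cost $K$ of any assignment by at most
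$7\delta(K+A)$. Since $7\delta<1$, taking minima gives
\begin{equation}\label{eq:one}
|\widetilde K_Z-K_Z|\le7\delta(K_Z+A).
\end{equation}

The linear program defining $\widetilde K_Z$ is feasible and bounded. Its dual
maximizes $\sum_xw(x)\alpha_x+\sum_{i,\gamma}H_{i\gamma}y_{i\gamma}$ subject to
$\alpha_x+y_{i\gamma(x)}\le\varphi_i(x)$. Strong duality therefore gives
\[
\widetilde K_Z=\max_{y\in\R^{k\times\Gamma}}
\Bigl[\,\sum_{x\in Z}w(x)\min_i\bigl(\varphi_i(x)-y_{i\gamma(x)}\bigr)
+\sum_{i,\gamma}H_{i\gamma}y_{i\gamma}\Bigr].
\]
Fix $y$, and subtract the bracket for $X$ from the bracket for $S$. The second
sum cancels. A cone $Y$ of class $\gamma$ contributes
$E_Y\bigl(\min_i(f_{Y,c_i}-y_{i\gamma})\bigr)$. By Lemma~\ref{lem:min}, this is
at most $4k\delta^{1-z}A_Y/m\le4\delta A_Y$ in absolute value. As
$\sum_YA_Y=A$ and $y$ was arbitrary,
\begin{equation}\label{eq:two}
|\widetilde K_S-\widetilde K_X|\le4\delta A.
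\end{equation}

Let $\Delta=|K_S-K_X|$. Combining \eqref{eq:one} and \eqref{eq:two} with
$A\le\rho\,\OPT\le\rho K_X$, we get
\[
\Delta\le7\delta(K_S+K_X+3A)\le7\delta(\Delta+5\rho K_X).
\]
Since $7\delta\le1/2$, it follows that $\Delta\le70\rho\delta K_X=\eps K_X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:median}]
For a cone $Y$ with center $a$ and direction $u$, take
\[
f_{Y,c}(s)=\|a+su-c\|.
\]
This function is convex and $1$-Lipschitz. By \eqref{eq:cone} and the triangle
inequality, $f_{Y,c}(r(x))$ differs from $\|x-c\|$ by at most $\delta r(x)$. So
Lemma~\ref{lem:main} applies. The size is given by \eqref{eq:size}, and the
time is checked next.
\end{proof}

\subsection{Running time}\label{sec:time}

Finding $a(x)$ and $u$ for all points by direct comparison, and collecting the
cones by radix sort, takes $O((k+|U|)n)$ time. Algorithm~\ref{alg} takes linear
time if its input is sorted, as the line algorithms of \cite{HJV} assume. This
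gives a total of $O((k+\eps^{-d+1})n+T_z(n))$, apart from sorting.

The cost of sorting can also be avoided, using the floor function. If
$|Y|\le m$, keep all of $Y$, which causes no error. If $A_Y=0$, then $Y$ is
already sorted. Otherwise put $x$ in bucket
$\lfloor m|Y|\,r(x)/A_Y\rfloor<|Y|^2$, and order the points by bucket with a
two-pass radix sort, in $O(|Y|)$ time. Run Line 2 in this order. As knots, take
a point of least and a point of greatest value from each bucket in which Line 2
selects a point. These at most $2m+2$ knots include the extremes of $Y$, and
Line 3 takes one scan.

The analysis uses only one further property of the knots, namely
\eqref{eq:knots}, and it still holds. If two consecutive knots share a bucket,
each term of the sum is at most $A_Y/(m|Y|)$. If they do not, the points in the
sum lie strictly between two consecutive selections of Line 2, so their total
value is at most $A_Y/m$.

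\section{Coresets for fair $k$-means clustering}\label{sec:means}

\begin{theorem}[\bf Coreset for fair $k$-means]\label{thm:means}
For fair $k$-means, an $\eps$-coreset $S\subseteq X$ of size
$O(\Gamma k^2\eps^{-d-1})$ can be computed in time
$O((k+\eps^{-d+1})n+T_2(n))$.
\end{theorem}

Along a ray from the origin, the cost is
$\|\sqrt{s}\,u-c\|^2=s+\|c\|^2-2\langle u,c\rangle\sqrt{s}$. This is already
convex or concave in $s$. To make it Lipschitz, we smooth the square root near
$0$.

\begin{proof}
Use the construction of Section~\ref{sec:high} with $z=2$. The size and time
are given by \eqref{eq:size} and Section~\ref{sec:time}, so it remains to
supply the functions for Lemma~\ref{lem:main}. Let $Y$ be a cone with direction
$u$, and translate its center $a$ to the origin. Put $R=\|c\|$ and
\[
f_{Y,c}(s)=s+R^2-2\langle u,c\rangle\sqrt{s+\delta^2R^2}.
\]
This function is convex if $\langle u,c\rangle\ge0$ and concave otherwise.
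Since $|\langle u,c\rangle|\le R$, its derivative is at most
$1+1/\delta\le2/\delta$ in absolute value. (If $R=0$, the function is just
$s$.)

For $x\in Y$, put $t=\|x\|$, $D=\|x-c\|$ and $\tau=\sqrt{t^2+\delta^2R^2}$.
Then $t\le\tau\le t+\delta R$, so \eqref{eq:cone} gives
$\|x-\tau u\|\le\delta(t+R)$. Using $R\le t+D$ and then $2tD\le t^2+D^2$, we
get
\begin{align*}
|f_{Y,c}(t^2)-D^2|=2|\langle x-\tau u,c\rangle|
&\le2\delta(t+R)R\\
&\le2\delta(2t+D)(t+D)\le\delta(7t^2+5D^2).
\end{align*}
As $r(x)=t^2$, this proves \eqref{eq:close}.
\end{proof}

\section{Conclusion and future work}

Both coreset theorems of \cite{HJV} follow from one interpolation bound for
convex functions. The constraints enter only as additive constants, and the
objective enters only through the choice of $f_{Y,c}$. The size contains two
factors of $k$, one from the number of cones and one from
Lemma~\ref{lem:min}. Sampling achieves nearly linear dependence on $k$
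\cite{PSSW,PSS}, and we do not know whether an equally short deterministic
argument can do so.

\end{document}
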